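# IMPORTANCE SAMPLING AND THE METROPOLIS ALGORITHM ON THE HYPERCUBE, BY COUPON COLLECTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** For product Bernoulli distributions on the hypercube, Bassetti and Diaconis computed the variances of importance sampling and of the Metropolis algorithm for two test functions. They showed that importance sampling can be exponentially worse. We give a short proof that uses no eigenvalues or eigenfunctions. Both estimates are averages along a chain that redraws coordinates, and their autocovariances depend only on how many coordinates remain untouched. We correct some of the printed statements and also give direct proofs of the paper's other two comparisons.

## 1. Introduction

Let $\pi$ and $\sigma$ be positive probabilities on a finite set $\mathcal X$, and put $w=\pi/\sigma$. Given a Markov chain $K$ that is reversible with respect to $\sigma$, there are two standard unbiased estimates of $\mu=E_\pi f$.

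*Metropolis.* Let $Y_1,Y_2,\dots$ start from $\pi$ and move by the chain $M$ of [8], [10], whose off-diagonal entries are

$$M(x,y)=K(x,y)\min\big(1,\,w(y)/w(x)\big). \tag{1.1}$$

The estimate is $\hat\mu_M=N^{-1}\sum_{j=1}^N f(Y_j)$.

*Importance sampling.* Let $X_1,X_2,\dots$ start from $\sigma$ and move by $K$. The estimate is $\hat\mu_I=N^{-1}\sum_{j=1}^N w(X_j)f(X_j)$.

For either estimate, write $\sigma_\infty^2(\hat\mu)=\lim_{N\to\infty}N\operatorname{Var}\hat\mu$.

Bassetti and Diaconis [3] compared these variances. Their paper has no single numbered theorem. We take its main result to be the exact variance formulas on the hypercube and the exponential gap that follows from them [3, Propositions 3.2, 3.5, 3.8, 3.10 and Remark 3.6]. Their proof, the only one we know, derives a spectral formula for the variance, diagonalizes both chains, computes four families of Fourier coefficients, and estimates the resulting binomial sums.

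The proof here rests on one identity. For the chains and test functions in question, the covariance at lag $t$ is $E\,v(S_t)$. Here $S_t$ is the number of coordinates not redrawn in $t$ steps, and $v(s)$ is an ordinary second moment in $s$ independent bits. A single calculation of $v$ serves both algorithms. It gives the exact formulas for every $N$, as well as the asymptotics with explicit constants. A few statements in [3] are incorrect as printed. We prove corrected versions and list the changes in Remarks 3.4 and 5.2.

The ingredients are classical. Counting untouched coordinates is a standard way to bound mixing times on the hypercube [1], and Barta [2] uses it for a Metropolis chain with a biased product target. The covariance of a symmetric function at two overlapping samples is due to Hoeffding [9]. What we add is their use in place of the spectral calculation. For independent binomial samples, the exponential growth of the importance sampling variance is discussed in [5, Example 1.4]. General inequalities between the two asymptotic variances, in terms of bounds on $w$, are given in [7].

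Section 2 proves the covariance identity, and Section 3 deduces the main result. Sections 4 and 5 are independent of these. They treat the remaining comparisons in [3], a geometric target and monotone paths, again without diagonalizing.

## 2. Covariances from coupon collecting

Fix $0<q<1$ and $0<c\le1$, and let $\nu$ be the product Bernoulli$(q)$ distribution on $\{0,1\}^d$. The *$(q,c)$-chain* $Z_1,Z_2,\dots$ starts from $\nu$. At each step, with probability $c$, it replaces a uniformly chosen coordinate by a fresh Bernoulli$(q)$ bit. Otherwise it holds. This chain is stationary.

Let $g$ be a symmetric function of the coordinates with $E_\nu g=0$. Let $g_s(x_1,\dots,x_s)$ be the $\nu$-average of $g$ over the other $d-s$ coordinates, and put

$$v(s)=E_\nu\,g_s^2,\qquad 0\le s\le d.$$

Thus $v(0)=0$. With the convention $0^0=1$, define, for $0<h\le 1$,

$$W_N(h)=\sum_{j,k=1}^N(1-h)^{|j-k|}=N\Big(\frac2h-1\Big)-\frac{2(1-h)\big(1-(1-h)^N\big)}{h^2}. \tag{2.1}$$

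**PROPOSITION 2.1.** *Let $\hat\mu=N^{-1}\sum_{j=1}^Ng(Z_j)$.*

(a) *For every $N$,*

$$v(d)\le N\operatorname{Var}\hat\mu\le\sigma_\infty^2(\hat\mu)=\frac{2d}{c}\sum_{s=1}^d\frac{v(s)}s-v(d).$$

(b) *If $v(s)=\sum_{i=1}^d b_i\binom si$ for $0\le s\le d$, then*

$$\operatorname{Var}\hat\mu=\frac1{N^2}\sum_{i=1}^d b_i\binom di W_N(ic/d).$$

*Proof.* Let $S_t$ be the number of coordinates not redrawn in the first $t$ steps, and condition on the set of these coordinates. If $S_t=s$, then $Z_1$ and $Z_{1+t}$ share $s$ bits. These and their other $2(d-s)$ bits are independent Bernoulli$(q)$ variables. Averaging first over the unshared bits and using symmetry gives

$$C(t):=E\,g(Z_1)g(Z_{1+t})=E\,v(S_t)\ge0. \tag{2.2}$$

By stationarity,

$$N\operatorname{Var}\hat\mu=\frac1N\sum_{j,k=1}^NC(|j-k|)=C(0)+2\sum_{t=1}^{N-1}\Big(1-\frac tN\Big)C(t).$$

This increases with $N$ from $v(d)$ to $2\sum_{t\ge0}C(t)-v(d)$. The count $S_t$ descends from $d$ to $0$ by unit steps and stays at $s\ge1$ for an expected time $d/(cs)$. Hence $\sum_{t\geq 0}C(t)=\sum_{s=1}^d v(s)\,d/(cs)$, which proves (a).

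A given set of $i$ coordinates stays untouched with probability $(1-ic/d)^t$. So $E\binom{S_t}i=\binom di(1-ic/d)^t$, and (b) follows from (2.2). □

## 3. The hypercube

Let $\mathcal X=\{0,1\}^d$ and $0<p,\theta<1$. Let $\pi$ and $\sigma$ be the product Bernoulli distributions with parameters $\theta$ and $p$, and let $K$ be the $(p,1)$-chain. Write $\bar p=1-p$, and similarly for other parameters. Put

$$\kappa=\min\Big(\frac p\theta,\frac{\bar p}{\bar\theta}\Big)\le 1,\qquad \beta^2=\frac{(\theta-p)^2}{p\bar p}.$$

By (1.1), $M$ changes a given zero to a one with probability $d^{-1}\min(p,\theta\bar p/\bar\theta)=\kappa\theta/d$. It changes a given one to a zero with probability $d^{-1}\min(\bar p,\bar\theta p/\theta)=\kappa\bar\theta/d$. So $M$ is the $(\theta,\kappa)$-chain.

Both estimates are therefore averages of $g=f\pi/\nu$ along a $(q,c)$-chain, with

$$(q,c)=(p,1)\ \text{ for }\hat\mu_I,\qquad (q,c)=(\theta,\kappa)\ \text{ for }\hat\mu_M. \tag{3.1}$$

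We treat them together. Set

$$a=\frac{(\theta\bar\theta)^2}{q\bar q},\qquad z=\frac{(\theta-q)^2}{q\bar q},\qquad \rho=1+z,$$

so that $z=\beta^2$ for $\hat\mu_I$ and $z=0$ for $\hat\mu_M$. We have $\pi(x)/\nu(x)=\prod_i\ell(x_i)$, where $\ell(1)=\theta/q$ and $\ell(0)=\bar\theta/\bar q$. Let $\varphi(\xi)=(\xi-\theta)\ell(\xi)$. For $\xi\in\{0,1\}$,

$$\ell(\xi)=1+\frac{\theta-q}{q\bar q}(\xi-q),\qquad \varphi(\xi)=\frac{\theta\bar\theta}{q\bar q}(\xi-q).$$

Hence, for a Bernoulli$(q)$ bit,

$$E\ell=1,\quad E\varphi=0,\quad E\ell^2=\rho,\quad E\varphi^2=a,\quad (E\ell\varphi)^2=az. \tag{3.2}$$

The first test function is the centered number of ones.

**PROPOSITION 3.1.** *Let $f(x)=\sum_{i=1}^d(x_i-\theta)$. For either estimate in* (3.1) *and all $d,N\ge1$,*

$$\operatorname{Var}\hat\mu=\frac a{N^2}\sum_{i=1}^d\binom di i^2z^{i-1}W_N(ic/d),\qquad \sigma_\infty^2(\hat\mu)=ad\rho^{d-2}\Big(\frac{2d\rho}c-1-dz\Big). \tag{3.3}$$

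*In particular, $\operatorname{Var}\hat\mu_M=d\theta\bar\theta\,W_N(\kappa/d)/N^2$, and*

$$\sigma_\infty^2(\hat\mu_M)=d\theta\bar\theta\Big(\frac{2d}\kappa-1\Big),\qquad \sigma_\infty^2(\hat\mu_I)=\frac{(\theta\bar\theta)^2}{p\bar p}\,d\big((2+\beta^2)d-1\big)(1+\beta^2)^{d-2}. \tag{3.4}$$

*For $p\ne\theta$, importance sampling is exponentially worse in $d$, uniformly in $N$:*

$$\frac{\operatorname{Var}\hat\mu_I}{\operatorname{Var}\hat\mu_M}\ge\frac{\kappa\theta\bar\theta\beta^2}{2p\bar p}\,(1+\beta^2)^{d-2}. \tag{3.5}$$

*Proof.* Here $g=\sum_i\varphi(x_i)\prod_{j\ne i}\ell(x_j)$. Since $E\ell=1$ and $E\varphi=0$, the function $g_s$ is the same expression in $s$ variables. Squaring and using (3.2),

$$v(s)=as\rho^{s-1}+as(s-1)z\rho^{s-2}=a\sum_{i\ge1}i^2z^{i-1}\binom si.$$

Proposition 2.1(b) gives the first formula in (3.3). Next,

$$v(s)/s=a\rho^{s-2}(1+sz)=a\big(s\rho^{s-1}-(s-1)\rho^{s-2}\big).$$

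The sum in Proposition 2.1(a) thus telescopes to $ad\rho^{d-1}$, which gives the second formula. Substituting (3.1) gives (3.4).

The inequalities in Proposition 2.1(a) yield

$$N\operatorname{Var}\hat\mu_I\ge\frac{(\theta\bar\theta)^2}{p\bar p}\,d^2\beta^2(1+\beta^2)^{d-2},\qquad N\operatorname{Var}\hat\mu_M\le\frac{2d^2\theta\bar\theta}\kappa.$$

Their quotient is (3.5). □

The second test function is the centered indicator of the top vertex.

**PROPOSITION 3.2.** *Let $f(x)=x_1\cdots x_d-\theta^d$. For either estimate in* (3.1) *and all $d,N\ge1$,*

$$\operatorname{Var}\hat\mu=\frac{\theta^{2d}}{N^2}\sum_{i=1}^d\binom di\Big(\frac{\bar q}q\Big)^i\bigg(1-\Big(\frac{\theta-q}{\bar q}\Big)^i\bigg)^2W_N(ic/d). \tag{3.6}$$

*Fix $p$ and $\theta$, and put $\lambda=\max(1/p,\,1+\beta^2)$. As $d\to\infty$,*

$$\frac{\sigma_\infty^2(\hat\mu_M)}{\operatorname{Var}_\pi f}\to\frac2{\kappa\bar\theta}-1,\qquad \frac{\sigma_\infty^2(\hat\mu_I)}{\operatorname{Var}_\pi f}\sim\frac{\lambda+1}{\lambda-1}\bigg[\Big(\frac\theta p\Big)^d+\big(\theta(1+\beta^2)\big)^d\bigg]. \tag{3.7}$$

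*If $p<\theta$, the last expression is asymptotic to $\frac{1+p}{1-p}(\theta/p)^d$, so importance sampling is exponentially worse. If $p>\theta$, it is exponentially better when $\theta(1+\beta^2)<1$ and exponentially worse when $\theta(1+\beta^2)>1$.*

*Proof.* Here $g=\theta^d\big[\prod_i(x_i/q)-\prod_i\ell(x_i)\big]$. Every factor has mean one, so $g_s$ is obtained by restricting both products to $i\le s$. Therefore

$$v(s)=\theta^{2d}u(s),\qquad u(s)=q^{-s}-2(\theta/q)^s+\rho^s.$$

The binomial theorem gives

$$u(s)=\sum_{i\ge1}\binom si\bigg[\Big(\frac{\bar q}q\Big)^i-2\Big(\frac{\theta-q}q\Big)^i+z^i\bigg].$$

The bracket is the square appearing in (3.6) times $(\bar q/q)^i$, so Proposition 2.1(b) proves (3.6).

Since $\theta<1$, we have $u(s)\sim q^{-s}+\rho^s$ as $s\to\infty$. The ratio of consecutive terms of $u(s)/s$ thus tends to $\Lambda=\max(1/q,\rho)>1$. By the Stolz–Cesàro theorem,

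$$\sum_{s=1}^d\frac{u(s)}s\sim\frac\Lambda{\Lambda-1}\,\frac{u(d)}d.$$

Proposition 2.1(a) now gives

$$\sigma_\infty^2(\hat\mu)\sim\Big(\frac{2\Lambda}{c(\Lambda-1)}-1\Big)\theta^{2d}\big(q^{-d}+\rho^d\big).$$

Divide by $\operatorname{Var}_\pi f=\theta^d(1-\theta^d)\sim\theta^d$. We have $\Lambda=1/\theta$ for $\hat\mu_M$ and $\Lambda=\lambda$ for $\hat\mu_I$, which proves (3.7).

If $p<\theta$ and $q=p$, then $1+\beta^2=E\ell^2\le\max\ell=\theta/p<1/p$. So $\lambda=1/p$, and the first term in the bracket of (3.7) dominates. If $p>\theta$, that term decays exponentially and the second term decides. □

**REMARK 3.3.** (a) Let $p$ and $\theta$ vary with $d$ in a compact subset of $(0,1)$. By (3.4), the ratio of the asymptotic variances for the number of ones is within constant factors of $(1+\beta^2)^d$. It stays bounded exactly when $|p-\theta|=O(d^{-1/2})$, the scale found in [3, Remark 3.6(f)].

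(b) The endpoint $\theta=1$ is also allowed in [3]. There both estimates vanish identically, for both test functions.

**REMARK 3.4.** Propositions 3.1 and 3.2 differ from the printed statements in four places.

(a) The term $+2\beta_k$ in [3, (2.2)] should be $-2\beta_k$, as the case $N=1$ shows. This changes one sign in each of Propositions 3.2, 3.5 and 3.8 there, and does not affect the asymptotic variances.

(b) The Metropolis matrix in [3, Section 3] has $p/\theta$ in place of $\kappa$. It agrees with (1.1) only for $p\le\theta$.

(c) The factor $2(1+\beta^2)$ in the summary estimate [3, Remark 3.6(e)] should be $2+\beta^2$. Formula (3.4) agrees with part (b) of that remark.

(d) Proposition 3.10 and Remark 3.11 of [3] assert that $\theta(1+\beta^2)<1$, and hence that importance sampling wins, whenever $1/2<\theta<p<1$. This is false. For $\theta=3/5$ and $p=9/10$ we have $\theta(1+\beta^2)=6/5$, and importance sampling is exponentially worse.

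## 4. Independent proposals

Now let $\mathcal X$ be any finite set, let $K(x,y)=\sigma(y)$, and put $w_*=\max w$. The treatment in [3] uses Liu's diagonalization of $M$ [11]. For the comparisons, it is enough that each Metropolis step is a fresh draw from $\pi$ with probability $1/w_*$. This minorization and the resulting bound are well known; see [11], [12].

**PROPOSITION 4.1.** *For every $f$ and $N$,*

$$N\operatorname{Var}\hat\mu_I=E_\pi(wf^2)-\mu^2,\qquad N\operatorname{Var}\hat\mu_M\le(2w_*-1)\operatorname{Var}_\pi f.$$

*Proof.* The first formula is the variance of an average of independent terms.

For the second, put $\varepsilon=1/w_*$. By (1.1) and $M(x,x)\ge\sigma(x)$, we have $M(x,y)\ge\varepsilon\pi(y)$ for all $x,y$. So $M(x,y)=\varepsilon\pi(y)+(1-\varepsilon)Q(x,y)$ for a Markov kernel $Q$ preserving $\pi$. By Jensen's inequality, $Q$ is a contraction on $L^2(\pi)$. Since $M^t(f-\mu)=(1-\varepsilon)^tQ^t(f-\mu)$, the covariance at lag $t$ is at most $(1-\varepsilon)^{|t|}\operatorname{Var}_\pi f$ in absolute value. Sum over $t\in\mathbb Z$. □

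**EXAMPLE 4.2.** This is the setting of [3, Example 4.6 and Proposition 4.7]. Fix $0<\tau<1$. On $\{0,\dots,m-1\}$ with $m\ge2$, let $\sigma$ be uniform, let $\pi(i)$ be proportional to $\tau^i$, and let $f(i)=i-\sum_jj\pi(j)$.

Then $(1-\tau)\tau^i\le\pi(i)\le\tau^i$. It follows that $w_*\le m$, that $|f(0)|\ge\pi(1)$, and that $\operatorname{Var}_\pi f\le B:=\sum_{i\ge0}i^2\tau^i$. Since $N\operatorname{Var}\hat\mu_I=m\sum_i\pi(i)^2f(i)^2$, we obtain

$$\operatorname{Var}\hat\mu_M\le\frac{2Bm}N,\qquad \frac{\tau^2(1-\tau)^4m}N\le\operatorname{Var}\hat\mu_I\le\frac{Bm}N.$$

Thus Metropolis is never worse by more than a factor depending on $\tau$. In the other direction, $\sigma_\infty^2(\hat\mu_M)\ge\sigma_\infty^2(\hat\mu_I)$ for independent proposals and any centered $f$ [6, Section 3.2].

## 5. Monotone paths

Let $\pi$ be uniform on the lattice paths from $(0,0)$ to $(n,n)$ with steps up or right. Let $T$ be the first time a path meets the top or right side of the square. Proposals are independent with distribution $\sigma=2^{-T}$, obtained by tossing a fair coin until the remaining steps are forced. Under a square root, $\pi$ denotes the usual constant.

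**PROPOSITION 5.1.** *For $f=T$, as $n\to\infty$ and uniformly in $N$,*

$$N\operatorname{Var}\hat\mu_I\sim\tfrac43\sqrt\pi\,n^{5/2},\qquad N\operatorname{Var}\hat\mu_M\le(2+o(1))\sqrt{\pi n}.$$

*Proof.* The number $L=2n-T$ is the length of the final straight run of the path, so $1\le L\le n$. For $1\le k\le n$,

$$\pi\{L\ge k\}=2\prod_{j=0}^{k-1}\frac{n-j}{2n-j}.$$

This is at most $2^{1-k}$, and it tends to $2^{1-k}$ for fixed $k$. By dominated convergence,

$$\operatorname{Var}_\pi T=\operatorname{Var}_\pi L\to2,\qquad E_\pi2^{-L}\to\sum_{k\ge1}4^{-k}=\tfrac13.$$

The weight is $w=H2^{-L}$, where $H=4^n/\binom{2n}n\sim\sqrt{\pi n}$ by Stirling's formula. Thus $w_*=H/2$, and

$$E_\pi(wT^2)=H\,E_\pi\big[2^{-L}(2n-L)^2\big]\sim\tfrac43Hn^2.$$

Since $\mu^2\le4n^2$, both claims follow from Proposition 4.1. □

**REMARK 5.2.** (a) The factor $4/3$ is missing from [3, Example 5.5]. The same proof gives $E_\pi w\sim\sqrt{\pi n}/3$, in agreement with Bousquet-Mélou's computation by generating functions [4].

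(b) The Metropolis bound in [3, Example 5.9] has order $n^{3/2}$. Proposition 5.1 improves it to order $n^{1/2}$, because $\operatorname{Var}_\pi T$ is bounded and not of order $n$ as stated there.
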